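\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\wdt}{\widetilde}
\newcommand{\wdh}{\widehat}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\para}[1]{\vskip .4\baselineskip\noindent{\bf #1}}
\newcommand{\qed}{\strut\hfill $\Box$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Error Bounds for Near-Optimal Mean-Variance Controls under
Two-time-scale Switching and Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
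Yang, Yin, Wang, and Zhang studied the mean-variance problem modulated by a
finite Markov chain with generator $\wdt Q/\e+\wdh Q$. For unconstrained
controls, they showed that the feedback taken from the aggregated problem has
an excess cost that vanishes as $\e\to0$. We obtain rates, and we allow the
control to be confined to an arbitrary nonempty closed convex set in each
regime. The volatility matrix is nondegenerate, the interest rate may depend on
the regime, and transient states are permitted. For coefficients that are
Lipschitz in time, both the excess cost and the error in the value are $O(\e)$,
and neither order can be improved. For bounded measurable coefficients both are
$O(\sqrt\e)$. Without constraints, and still for bounded measurable
coefficients, the excess cost has the sharp order $\e^2$ once the feedback is
corrected on the transient states.

\bigskip
\noindent{\bf Key Words.} Mean-variance control, regime switching, two time
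scales, convex constraint, rate of convergence, degenerate Bellman equation.

\bigskip
\noindent{\bf Brief Title.} Error Bounds for Mean-Variance Controls
\end{abstract}

\section{Introduction}
This paper is concerned with the price of aggregation in mean-variance control
of switching diffusions. When the modulating Markov chain has many states and
moves on two time scales, each cluster of rapidly communicating states can be
merged into one state. One then solves the smaller problem and uses its optimal
feedback in the original system. Yang, Yin, Wang, and Zhang \cite{YYWZ} showed
that the resulting loss tends to zero with the ratio $\e$ of the time scales.
We ask how large the loss is, and whether the procedure remains valid when the
control is constrained.

Constraints are present in the applications that motivate the model. An
investor may be barred from selling short or may face position limits. In the
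platoon problems of \cite{YYWZ}, bandwidths and fuel rates are nonnegative and
bounded. A compact control set does appear in the formulation of \cite{YYWZ},
but the feedback constructed there is affine in the state, and the analysis is
that of the unconstrained problem.

The mean-variance criterion is due to Markowitz \cite{Mark}. Zhou and Li
\cite{ZhouLi} treated it in continuous time by linear-quadratic methods, and
Zhou and Yin \cite{ZhouYin} added regime switching. Aggregation for hybrid
linear-quadratic problems was developed in \cite{ZhangYin,YinYong,LYZ}, and the
companion paper \cite{YYWZ2} of \cite{YYWZ} deals with weak convergence of the
state. Cone constraints can be handled by pairs of Riccati equations
\cite{LZL,HSX}. This relies on a homogeneity that is lost when the interest
rate is random, a long-standing difficulty discussed in \cite{ShiXu}. General
convex constraints have been approached through duality \cite{LH}. Rates of
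averaging are known for linear backward equations \cite{NY,Cotton} and for
certain Hamilton--Jacobi equations \cite{MT,GM}. Recently, Sheng, Wu, and Yin
\cite{SWY} obtained the optimal strong rate for fast-slow forward-backward
systems. Their slow diffusion coefficient depends neither on the fast variable
nor on the martingale integrand, whereas the optimality system of a
mean-variance problem has both dependences. We know of no earlier rate for the
constrained problem considered here.

We keep the scalar state and the bounded measurable, nondegenerate coefficients
of \cite{YYWZ}, and we admit any closed convex control sets.
Theorem~\ref{main} bounds the excess cost of the limit feedback, and the error
in the value, by $K\sqrt\e$. If the coefficients are Lipschitz in time, the
bound becomes $K\e$. Example~\ref{ex1} shows that this order is attained under
a no-shorting constraint. Without constraints, Theorem~\ref{free} gives the
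sharp order $\e^2$ for the excess cost. On the recurrent states it uses the
control of \cite{YYWZ}; on the transient states that control has to be
corrected. Corollary~\ref{mean} carries these orders over to the problem in
which the terminal mean must equal a prescribed value, interior to the range of
means attainable in the limit problem.

The main obstacle is that there is in general no Riccati equation. The Bellman
equation degenerates where the optimal control vanishes, and the second
derivative of the value function may jump there. The usual corrector argument
for an $O(\e)$ bound requires four derivatives. We show that derivatives
weighted by the size of the optimal control are square integrable, and that
this is exactly the integrability needed for an occupation estimate of Krylov's
type \cite{Krylov}.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:prelim} collects
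estimates for the Hamiltonian, the value function, and the controlled process.
Section~\ref{sec:near} studies the limit problem and proves the error bounds
and their sharpness. Section~\ref{sec:rem} discusses what remains open.

\section{Formulation}\label{sec:form}
Let $\al^\e(\cdot)$ be a Markov chain on $\M=\{1,\dots,m\}$ with generator
$Q^\e=\wdt Q/\e+\wdh Q$, where $\wdt Q$ and $\wdh Q$ are generators and
$0<\e\le1$. Let $\M_1,\dots,\M_l$ be the recurrent classes of $\wdt Q$, and let
$\M_*$ be its set of transient states, which may be empty. Write
$(\mu_j)_{j\in\M_k}$ for the stationary distribution on $\M_k$, and $\mu$ for
the $l\times m$ matrix whose rows are these distributions extended by zero. Let
$A_{ik}$ be the probability that the chain generated by $\wdt Q$ and started at
$i$ ends up in $\M_k$. Put $\Pi=A\mu$ and $\bar Q=\mu\wdh QA$. Then $\bar Q$ is
a generator on $\{1,\dots,l\}$, and
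\begin{equation}\label{mix}
\wdt QA=0,\qquad |e^{\wdt Q\tau}-\Pi|\le Ke^{-c\tau}\quad(\tau\ge0);
\end{equation}
see \cite{YinZhang}. Matrices act on functions through the regime variable.

Let $w$ be a $d$-dimensional Brownian motion independent of $\al^\e$, and let
$\{\mathcal F_t\}$ be the augmented filtration of the two processes. The wealth,
or total flow, is the scalar process
\begin{equation}\label{state}
dx(t)=[r(t,\al^\e(t))x(t)+B(t,\al^\e(t))u(t)]\,dt
+u'(t)\sigma(t,\al^\e(t))\,dw(t),\qquad 0\le t\le T,
\end{equation}
with $x(0)=x_0$ and $\al^\e(0)=i_0$. A progressively measurable $u$ is
admissible if $E\int_0^T|u|^2dt<\infty$ and $u(t)\in U_{\al^\e(t)}$ almost
everywhere. The first of the following conditions is always in force. The
second is used only where stated.
\begin{itemize}
\item[(A1)] The functions $r,B,\sigma$ are bounded and measurable, and
$a(t,i)=\sigma(t,i)\sigma'(t,i)\ge a_0I$ for some $a_0>0$. Each
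$U_i\subset\rr^{d_1}$ is nonempty, closed, and convex.
\item[(A2)] The functions $r,B,\sigma$ are Lipschitz in $t$.
\end{itemize}

The mean-variance problem is to minimize $\mathrm{Var}\,x(T)$ subject to
$Ex(T)=z$. With a Lagrange multiplier $\lambda$ and the target
$\gamma=z-\lambda$, it leads to
\begin{equation}\label{cost}
J^\e(u)=E[x(T)-\gamma]^2,\qquad v^\e=\inf_uJ^\e(u).
\end{equation}
As in \cite{YYWZ}, near optimality is measured by the excess cost
$J^\e(u)-v^\e$. We return to the constraint on the mean in
Section~\ref{sec:mean}.

Throughout, $K$, $c$, and $n$ are positive constants that may change from line
to line. They depend on the data and on an upper bound for $|x_0|+|\gamma|$,
but not on $\e$ or on any smoothing parameter. The relation $X\asymp Y$ means
$cY\le X\le KY$. Set $\jb x=(1+x^2)^{1/2}$. For a Borel function $\Theta$ on
$[0,T]\times\rr$, we write
\[
\Theta\in\LL\quad\text{if}\quad
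\int_0^T\!\!\int_\rr\Theta^2\jb x^{-2n}dx\,dt\le K
\]
for such constants $n$ and $K$. Fix an even smooth probability density $\eta$
supported in $[-1,1]$. Put $\eta_\delta=\delta^{-1}\eta(\cdot/\delta)$ and
$\varphi^\delta=\eta_\delta*\varphi$, the convolution being in $x$.

\section{Preliminary Results}\label{sec:prelim}
We begin with the Hamiltonian. For $j\in\M$, $p\in\rr$, and $q>0$, let
\[
f_j(t,p,q;u)=B(t,j)u\,p+\tfrac12u'a(t,j)u\,q,\qquad
F_j(t,p,q)=\min_{u\in U_j}f_j(t,p,q;u).
\]
The minimizer $\wdh u_j(t,p,q)$ is unique. Hence $F_j$ is $C^1$ in $(p,q)$,
with partial derivatives $B\wdh u_j$ and $\frac12\wdh u_j'a\wdh u_j$.

\begin{lem}\label{ham}
Fix $\kappa\in(0,1)$ and let $q,\wdt q\in[\kappa,1/\kappa]$. Suppose that $s=t$
or that {\rm(A2)} holds. Put $u=\wdh u_j(t,p,q)$,
$\wdt u=\wdh u_j(s,\wdt p,\wdt q)$, and $\EE=|\wdt p-p|+|s-t|\jb p$. Then
$|u|\le K\jb p$, $|u|\asymp|\wdh u_j(t,p,1)|$, and
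\begin{align}
|\wdt u-u|&\le K(\EE+|u||\wdt q-q|),\label{h1}\\
f_j(s,\wdt p,\wdt q;u)-F_j(s,\wdt p,\wdt q)&\le K(\EE+|u||\wdt q-q|)^2,
\label{h2}\\
F_j(s,\wdt p,\wdt q)-F_j(t,p,q)&=\beta(\wdt q-q)+O(\EE|u|+\EE^2)
\quad\text{with }\beta\asymp|u|^2.\label{h3}
\end{align}
\end{lem}

\para{Proof.}
Let $f$ and $\wdt f$ be the two functions being minimized. Comparison with a
fixed point of $U_j$ gives $|u|\le K\jb p$. Therefore
$|\nabla\wdt f(u)-\nabla f(u)|\le K(\EE+|u||\wdt q-q|)$. By strong convexity
and the optimality of $\wdt u$ and $u$,
\[
c|u-\wdt u|^2\le\wdt f(u)-\wdt f(\wdt u)\le\nabla\wdt f(u)\cdot(u-\wdt u)
\le(\nabla\wdt f(u)-\nabla f(u))\cdot(u-\wdt u).
\]
This proves \eqref{h1} and \eqref{h2}. Taking $\EE=0$ in \eqref{h1} and using
symmetry, we see that changing $q$ changes $|\wdh u_j|$ by at most a constant
factor.

For \eqref{h3}, first change $q$ to $\wdt q$. The formula for $\partial_qF_j$
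gives the term $\beta(\wdt q-q)$. The remaining difference is at most the
larger value of $|f_j(s,\wdt p,\wdt q;\cdot)-f_j(t,p,\wdt q;\cdot)|$ at the two
minimizers. Both minimizers have size at most $K(|u|+\EE)$, so this value is at
most $K(|u|+\EE)\EE$. \qed

\medskip
The next lemma will be applied to both the original problem and the limit
problem.

\begin{lem}\label{val}
Let \eqref{state} be modulated by a chain $\al$ with an arbitrary generator
$Q$, and let $v(t,x,i)$ be the value of the problem started from $(x,i)$ at
time $t$. The following hold with $K$ and $\kappa\in(0,1/2]$ independent of
$Q$.
\begin{itemize}
\item[\rm(i)] There is a unique optimal control. Moreover,
$0\le v\le K\jb x^2$, $|v_x|\le K\jb x$, and $\kappa\le v_{xx}\le1/\kappa$ in
the sense of distributions.
\item[\rm(ii)] The optimal pair satisfies $|u(s)|\le K\jb{x(s)}$ almost
everywhere.
\item[\rm(iii)] We have $|v(t,x,i)-v(s,x,i)|\le K(1+|Q|)|t-s|\jb x^2$, and
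\[
v_t+r(t,i)xv_x+F_i(t,v_x,v_{xx})+Qv=0\quad\text{for almost every }(t,x).
\]
\end{itemize}
\end{lem}

\para{Proof.}
Let $y$ solve \eqref{state} with any square integrable $\rr^{d_1}$-valued $u$.
It\^o's formula and (A1) give $\frac d{ds}Ey^2\ge-KEy^2+cE|u|^2$, so
\begin{equation}\label{coer}
Ey(s)^2\ge c\Big(y(t)^2+E\int_t^s|u|^2d\tau\Big).
\end{equation}
Applied to differences of admissible pairs, this shows that the cost is
strongly convex in $(x,u)$. Existence, uniqueness, and $v_{xx}\ge\kappa$
follow. For fixed $u$ the cost is quadratic in $x$ with a bounded leading
coefficient, which gives $v_{xx}\le1/\kappa$. A bounded control gives
$v\le K\jb x^2$, and convexity then bounds $v_x$. This proves (i).

We use Bellman's principle in its usual form: $v(s,x(s),\al(s))$ is a
submartingale for every admissible control and a martingale for the optimal
one. As in \cite[Chapter 4]{YongZhou}, it follows by conditioning and
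concatenation of controls, using the continuity in $x$ just proved. For a
control started from $(t,x,i)$, put
\[
\xi=x(t+h)-x,\qquad N=E\int_t^{t+h}|u|^2ds,\qquad v^h=Ev(t+h,x,\al(t+h)).
\]
By linearity and \eqref{coer}, $cN-Kh^2x^2\le E\xi^2\le KN+Kh^2x^2$. Given the
whole path of $\al$, the process $w$ is still a Brownian motion, so
$E|E[\xi\mid\al]|\le K(h|x|+\sqrt{hN})$. Taylor's formula in $x$, part (i), and
Young's inequality now give
\begin{equation}\label{short}
cN-Kh\jb x^2\le Ev(t+h,x+\xi,\al(t+h))-v^h\le KN+Kh\jb x^2.
\end{equation}
The middle term equals $v(t,x,i)-v^h$ for the optimal control, and it is no
smaller for a bounded control. Hence $|v(t,x,i)-v^h|\le Kh\jb x^2$, which
yields the Lipschitz bound in (iii). Using this bound and the left inequality
in \eqref{short} conditionally on $\mathcal F_s$, we obtain for the optimal
pair
\[
E\Big[\int_s^{s+h}|u|^2d\tau\Bigm|\mathcal F_s\Big]\le Kh\jb{x(s)}^2.
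\]
Lebesgue's differentiation theorem for $s\mapsto|u(s)|^2\in L^1(\Omega)$ proves
(ii).

Finally, let $t$ be a Lebesgue point of the coefficients, and let $(t,x)$ be a
Lebesgue point of $(v_t,v_{xx})$ with respect to parabolic cylinders. Almost
every point has these properties. The functions
\[
(s,y)\mapsto\delta^{-2}[v(t+\delta^2s,x+\delta y,i)-v(t,x,i)-\delta yv_x(t,x,i)]
\]
are locally equi-Lipschitz and are $O(y^2)$ at $s=0$. Their derivatives
$\partial_s$ and $\partial_y^2$ converge in $L^1_{\rm loc}$ to constants as
$\delta\to0$. Thus they converge locally uniformly to
$sv_t+\frac12y^2v_{xx}$. In other words, $v$ has a Taylor expansion at $(t,x)$
with remainder $o(h+\xi^2)$. The remainder is also $O(h+\xi^2)$ globally. For a
control with $|u(s)|\le K\jb{x(s)}$ we have $E\xi^4=O(h^2)$, and hence
\begin{align*}
Ev(t+h,x+\xi,\al(t+h))-v(t,x,i)={}&h(v_t+rxv_x+Qv)\\
&+E\int_t^{t+h}I_{\{\al(s)=i\}}f_i(t,v_x,v_{xx};u(s))\,ds+o(h),
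\end{align*}
where $v$ and its derivatives are evaluated at $(t,x)$. The optimal control
gives ``$\le0$'' in the equation of (iii). A bounded control equal to
$\wdh u_i(t,v_x,v_{xx})$ in regime $i$ gives ``$\ge0$''. \qed

\medskip
Call an admissible control for \eqref{state} \emph{tame} if
$|u(t)|\le K\jb{x(t)}$. By Lemma~\ref{val}, the optimal controls are tame
uniformly in $\e$. The last inequality below is a one-dimensional form of
Krylov's estimate \cite[Chapter 2]{Krylov}; we include a direct proof.

\begin{lem}\label{tame}
For a tame control, any fixed $n$, and $\Theta\in\LL$,
\[
E\sup_t\jb{x(t)}^n\le K,\quad
E\int_0^T\jb{x(t)}^nI_{\{\al^\e(t)\in\M_*\}}dt\le K\e,\quad
E\int_0^T|u(t)||\Theta(t,x(t))|\,dt\le K.
\]
\end{lem}

\para{Proof.}
The first bound is the usual moment estimate, and it also holds conditionally
on the path of $\al^\e$. Apply the identity
\[
e^{Q^\e t}=e^{\wdt Qt/\e}+\int_0^te^{Q^\e s}\wdh Qe^{\wdt Q(t-s)/\e}ds
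\]
to the indicator of $\M_*$, which $\Pi$ annihilates. By \eqref{mix},
$P(\al^\e(t)\in\M_*)\le K(e^{-ct/\e}+\e)$. The second bound follows.

For the third, choose $n$ with $\Theta\jb x^{-n}\in L^2$, and let
$\pi_t(dy)=E[|u(t)|\jb{x(t)}^n;\,x(t)\in dy]$. Let $\wdt x$ be an independent
copy of $x$. Define $\psi$ by $\psi''=\eta_\delta*\eta_\delta$ and
$\psi(0)=\psi'(0)=0$. By the Cauchy--Schwarz inequality,
\[
\int_0^T\!\!\int_\rr(\eta_\delta*\pi_t)^2dy\,dt
\le E\int_0^T|u(t)|^2\jb{\wdt x(t)}^{2n}\psi''(x(t)-\wdt x(t))\,dt.
\]
Apply It\^o's formula to $\jb{\wdt x}^{2n}\psi(x-\wdt x)$. The terms containing
$\psi''$ are nonnegative and dominate $a_0/2$ times the last integrand. Since
$|\psi'|\le1$, all other terms are bounded by moments, uniformly in $\delta$.
Letting $\delta\to0$, we find that $\pi_t(dy)dt$ has a density with $L^2$ norm
at most $K$. Integrate $|\Theta|\jb y^{-n}$ against this density. \qed

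\section{Near-Optimal Controls}\label{sec:near}
\subsection{The Limit Problem}
Give each recurrent state $j$ its own control $u^j\in U_j$ and its own Brownian
motion $w^j$. Let $\bar\al$ have generator $\bar Q$, with $\bar\al$ and the
$w^j$ independent. The limit problem is to minimize $E[x(T)-\gamma]^2$ subject
to
\[
dx=\sum_{j\in\M_{\bar\al(t)}}\Big\{\mu_j[r(t,j)x+B(t,j)u^j]\,dt
+\sqrt{\mu_j}\,(u^j)'\sigma(t,j)\,dw^j\Big\}.
\]
This is a version of the limit system of \cite{YYWZ} that is linear in the
control. It has the form \eqref{state} if we stack the $u^j$ and require
$u^j=0$ for $j\notin\M_{\bar\al(t)}$. Thus Lemma~\ref{val} applies to its value
function $\bar v(t,x,k)$. From now on write $p=\bar v_x$ and $q=\bar v_{xx}$.
Then, almost everywhere,
\begin{equation}\label{hjb}
\bar v_t+\bar rxp+\bar F(t,p,q)+\bar Q\bar v=0,\qquad
\bar v(T,x,k)=(x-\gamma)^2,
\end{equation}
where $\bar r=\sum_{j\in\M_k}\mu_jr(t,j)$ and
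$\bar F=\sum_{j\in\M_k}\mu_jF_j$. This is a system of $l$ equations instead of
$m$. Set
\[
V(t,x,i)=\sum_kA_{ik}\bar v(t,x,k),\qquad
\omega_k(t,x)=\max_{j\in\M_k}|\wdh u_j(t,p(t,x,k),1)|.
\]
We omit $k$ when it is clear. The function $\omega$ measures the ellipticity of
\eqref{hjb}. By Lemma~\ref{ham},
\begin{equation}\label{om}
\omega\le K\jb x,\qquad|\omega_x|\le K,\qquad
c\,\omega\le\max_{j\in\M_k}|\wdh u_j(t,p,q)|\le K_1\omega
\end{equation}
for a fixed constant $K_1$. Comparing $p$ with a difference quotient of
$\bar v$ of step $|t-s|^{1/2}\jb x$ gives
$|p(t,x)-p(s,x)|\le K|t-s|^{1/2}\jb x$. Hence, under (A2), \eqref{h1} yields
\begin{equation}\label{omt}
|\omega(t,x)-\omega(s,x)|\le K|t-s|^{1/2}\jb x.
\end{equation}

\begin{lem}\label{energy}
Let $\|y\|^2=\sum_k\int y(x,k)^2\jb x^{-6}dx$. For $|h|\le1$,
\[
\int_0^T\|\omega(t,\cdot)[q(t,\cdot+h)-q(t,\cdot)]\|^2dt\le Kh^2.
\]
Under {\rm(A2)}, we also have
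$\int_h^T\|\omega(t,\cdot)[q(t-h,\cdot)-q(t,\cdot)]\|^2dt\le Kh^2$ for $0<h<T$.
\end{lem}

\para{Proof.}
Let $\wdt v$ be one of the three functions
\[
\bar v(t,x+h,k),\qquad(x-\gamma)^2,\qquad\bar v(t-h,x,k),
\]
assuming (A2) for the third. Put $s=t,\,t,\,t-h$ and $\vartheta=|h|,\,1,\,h$,
respectively. In each case, with $\wdt p=\wdt v_x$ and $\wdt q=\wdt v_{xx}$,
\[
\wdt v_t+\bar r(t)x\wdt p+\bar F(s,\wdt p,\wdt q)+\bar Q\wdt v+R=0,\qquad
|R_x|\le K\vartheta\jb x.
\]
Indeed, $R$ equals $\bar rh\wdt p$, $-\bar rx\wdt p-\bar F(t,\wdt p,2)$, and
$(\bar r(t-h)-\bar r(t))x\wdt p$, respectively. Let $y=\wdt p-p$ and
$D=\bar F(s,\wdt p,\wdt q)-\bar F(t,p,q)$. In distributions,
\[
y_t=-(D+\bar rxy)_x-\bar Qy-R_x.
\]
The function $\jb x^{-3}y$ belongs to $L^2_tH^1_x$, and its time derivative
belongs to $L^2_tH^{-1}_x$. We may therefore test with $\chi y$, where
$\chi=\jb x^{-6}$:
\[
\frac12\frac d{dt}\|y\|^2=\sum_k\int\Big[\chi Dy_x+\chi_xDy
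+\tfrac12\bar r(x\chi_x-\chi)y^2-\chi y(\bar Qy+R_x)\Big]dx.
\]
By \eqref{h3}, $D=\beta y_x+O(\EE\omega+\EE^2)$, where $\beta\asymp\omega^2$
and $\EE=|y|+|s-t|\jb p$. Since $y_x=\wdt q-q$ is bounded,
$Dy_x\ge c\,\omega^2y_x^2-K\EE^2$. Since $\omega+\EE\le K\jb x$ and
$|\chi_x|\le6\chi/\jb x$, we also have
$|\chi_xDy|\le K\chi(\omega|y_x|+\EE)|y|$. Consequently,
\[
\frac d{dt}\|y\|^2\ge c\|\omega y_x\|^2-K\|y\|^2-K\vartheta\|y\|-K|s-t|^2.
\]
Apply Gronwall's inequality backward from $T$. In the first case $y(T)=2h$,
which gives the first assertion. In the second case $y(T)=0$, so
$\|p(t)-p(T)\|\le K(T-t)$. Hence $\|y(T)\|\le Kh$ in the third case, and the
second assertion follows. \qed

\medskip
For $j\in\M_k$, with $p$ and $q$ evaluated at $(t,x,k)$, define
\begin{equation}\label{fb}
\bar u(t,x,j)=\wdh u_j(t,p,q),\qquad
G_j=F_j(t,p,q)+r(t,j)xp+(\wdh QV)(t,x,j).
\end{equation}
Equation \eqref{hjb} says that $\bar v_t=-\sum_{j\in\M_k}\mu_jG_j$. Put
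$g(t,x,j)=\bar v_t(t,x,k)+G_j$ for $j\in\M_k$, and $g=0$ on $\M_*$. Then
\begin{equation}\label{center}
\Pi g=0,\qquad|g|\le K\jb x^2.
\end{equation}
The function $g$ is the fluctuation that the fast chain has to average out. The
next lemma supplies the regularity needed for this.

\begin{lem}\label{reg}
Let $j\in\M_k$.
\begin{itemize}
\item[\rm(i)] The weak derivatives $\bar u_x(\cdot,\cdot,j)$ and
$g_x(\cdot,\cdot,j)$ belong to $\LL$.
\item[\rm(ii)] Under {\rm(A2)}, $(\omega_kg_x(\cdot,\cdot,j))_x\in\LL$, and
$|g|+|g_x|\le\ell(t)\jb x^n$ for a function $\ell\ge1$ with
$\int_0^T\ell^2dt\le K$.
\end{itemize}
\end{lem}

\para{Proof.}
By \eqref{h1} and \eqref{h3}, the increments of $\bar u$ and of $F_j(t,p,q)$
between $x$ and $x+h$ are at most $K\jb x(|h|+\omega|q(t,x+h)-q(t,x)|)$. Thus
(i) follows from Lemma~\ref{energy}.

Assume (A2). By \eqref{om} and \eqref{omt}, the set $O=\{\omega>0\}$ is open in
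$(0,T)\times\rr$. Denote its sections by $O_t$. Lemma~\ref{energy} shows that
$q$ has weak derivatives on $O$ with $\omega q_x,\omega q_t\in\LL$, where
functions on $O$ are extended by zero. Call a function $\varphi$ on $O$
\emph{regular} if $\omega\varphi_x\in\LL$ and $|\varphi|\le\ell(t)\jb x^n$ for
some $\ell$ as in (ii). We will show that $\partial_xG_j$ is regular.

Put $b_j=B(t,j)\bar u(t,x,j)$,
$\beta_j=\frac12\bar u'(t,x,j)a(t,j)\bar u(t,x,j)$, and
$\bar\beta=\sum_{j\in\M_k}\mu_j\beta_j$. Then $\bar\beta\asymp\omega^2$. With
$\zeta=\bar\beta q_x$, the chain rule gives, on $O$,
\begin{equation}\label{Gx}
\partial_xG_j=\frac{\beta_j}{\bar\beta}\,\zeta
+\big[b_jq+r(t,j)(p+xq)+(\wdh QV_x)(t,x,j)\big].
\end{equation}
The bracket is regular, because $\bar u_x$ and $\omega q_x$ belong to $\LL$.
Average \eqref{Gx} with the weights $\mu_j$ and use
$\sum_j\mu_j\partial_x^2G_j=-q_t$. This gives $\omega\zeta_x\in\LL$. Also
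$\zeta/\omega\in\LL$. So for $n$ large, $Z=\jb x^{-n}\zeta$ satisfies
\[
\int_0^T\Lambda(t)^2dt\le K,\qquad\text{where}\quad
\Lambda(t)^2=\int_{O_t}\Big(\frac{Z^2}{\omega^2}+\omega^2Z_x^2+Z^2\Big)dx.
\]

Fix $t$ outside a null set, and let $\mathcal I$ be a component of $O_t$. The
total variation of $Z^2$ on $\mathcal I$ is at most $\Lambda(t)^2$, so $Z^2$
has limits at the endpoints. At a finite endpoint the limit is zero, because
$\omega$ is Lipschitz and vanishes there while $Z/\omega\in L^2$. At an
infinite endpoint it is zero because $Z\in L^2$. Thus $|Z|\le\Lambda(t)$, and
$\zeta$ is regular.

Next we integrate by parts as in the Gagliardo--Nirenberg inequality. Note that
$Z^4/\omega^2\le KZ^3\jb x^{-n}q_x$, that $q$ is bounded, and that
$\omega\le K\jb x$. For $[x_1,x_2]\subset\mathcal I$ we obtain
\[
\int_{x_1}^{x_2}\frac{Z^4}{\omega^2}dx\le K|Z(x_1)|^3+K|Z(x_2)|^3
+K\int_{x_1}^{x_2}\frac{Z^2}{\omega}\,(\omega|Z_x|+|Z|)\,dx.
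\]
Use Young's inequality, let $[x_1,x_2]$ increase to $\mathcal I$, and sum over
the components. The result is $\int_{O_t}Z^4/\omega^2dx\le K\Lambda(t)^2$, so
$\zeta^2/\omega\in\LL$.

By \eqref{h1}, $|\bar u_x|\le K(1+|\zeta|/\omega)$ on $O$ for every state of
$\M_k$. Therefore
\[
\omega|\zeta|\,\big|(\beta_j/\bar\beta)_x\big|
\le K(|\zeta|+\zeta^2/\omega)\in\LL.
\]
Since $0\le\beta_j/\bar\beta\le1/\mu_j$, the first term in \eqref{Gx} is
regular, and so is $\partial_xG_j$.

Outside $O_t$ we have $F_j(t,p,q)=0$, so its weak derivative in $x$ vanishes
almost everywhere there, and $|\partial_xG_j|\le K\jb x$. This completes the
pointwise bound. Finally, $\omega\,\partial_xG_j$ vanishes outside $O_t$, tends
to zero at each finite endpoint of a component, and has derivative
$\omega_x\partial_xG_j+\omega\,\partial_x^2G_j\in\LL$ on $O$. Summing over the
components shows that this derivative, extended by zero, is its weak derivative
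on $\rr$. As $g(\cdot,\cdot,j)$ is a linear combination of the $G_i$ with
$i\in\M_k$, (ii) follows. \qed

\medskip
By (i), we can and do choose Borel versions of $\bar u$ and $g$ that are
continuous in $x$. After a change on a null set of times, \eqref{center},
$\bar u(t,x,j)\in U_j$, and $|\bar u|\le K_1\omega$ hold everywhere. For
$j\in\M_*$, let $\bar u(t,x,j)\in U_j$ be any Borel function that is
$K$-Lipschitz in $x$ with $|\bar u(t,0,j)|\le K$; a constant will do. The
control for the original problem is
\begin{equation}\label{con}
u^\e(t)=\bar u(t,x(t),\al^\e(t)).
\end{equation}

\begin{lem}\label{sde}
Equation \eqref{state} with the feedback \eqref{con} has a unique strong
solution, and $u^\e$ is admissible and tame.
\end{lem}

\para{Proof.}
We use the argument of Yamada and Watanabe \cite{YW}. Put $\bar u^0=\bar u$. By
Lemma~\ref{reg}(i) and the Cauchy--Schwarz inequality, for each $R$ there is
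$\ell_R\in L^1(0,T)$ such that
\[
|\bar u^{\delta_1}(t,x,j)-\bar u^{\delta_2}(t,y,j)|^2
\le\ell_R(t)(|x-y|+\delta_1+\delta_2)
\]
for $|x|,|y|\le R$ and $\delta_1,\delta_2\in[0,1]$. For $\delta>0$, the
feedback $\bar u^\delta$ is locally Lipschitz and has linear growth. It gives a
strong solution $x_\delta$ with moments bounded uniformly in $\delta$.

Take the equivalent measure, with expectation $\wdt E$, under which
$w+\int\sigma'a^{-1}B'dt$ is a Brownian motion. Stop
$y=e^{-\int_0^tr\,ds}(x_{\delta_1}-x_{\delta_2})$ when either solution leaves
$[-R,R]$. Then $y$ is a martingale with
$d[y]\le K\ell_R(|y|+\delta_1+\delta_2)dt$. Choose $\psi_N\in C^2$ with
$\psi_N(0)=0$, $\psi_N(y)\ge|y|-1/N$, and bounded second derivative satisfying
$0\le\psi_N''(y)\le1/(N|y|)$. It\^o's formula gives
\[
\wdt E|y(T)|\le N^{-1}+K\|\ell_R\|_{L^1}
\big(N^{-1}+(\delta_1+\delta_2)\sup\psi_N''\big).
\]
By Doob's inequality, $x_\delta$ converges uniformly in probability as
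$\delta\to0$. The limit solves the equation because $\bar u$ is continuous in
$x$. The case $\delta_1=\delta_2=0$ gives uniqueness, and $|\bar u|\le K\jb x$
gives the remaining assertions. \qed

\subsection{Convex Constraints}
Put $\omega(t,x,i)=\omega_k(t,x)$ for $i\in\M_k$, and $\omega(t,x,i)=0$ for
$i\in\M_*$. For a tame control, define
\[
\Delta(t)=\big(|u(t)|-K_1\omega(t,x(t),\al^\e(t))\big)^+,\qquad
I(\varphi)=E\int_0^T\varphi(t,x(t),\al^\e(t))\,dt.
\]
For $u^\e$, the excess $\Delta$ vanishes on recurrent states. Hence, by
Lemma~\ref{tame},
\begin{equation}\label{del}
E\int_0^T\Delta^2dt\le K\e\qquad\text{when }u=u^\e.
\end{equation}

\begin{lem}\label{ver}
Let $0<\delta\le1$. Every tame control satisfies
\begin{equation}\label{low}
J^\e(u)\ge V(0,x_0,i_0)+I(g^\delta)+c_1E\int_0^T\Delta^2dt-K(\delta+\e)
\end{equation}
with a constant $c_1>0$. The control \eqref{con} also satisfies
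\begin{equation}\label{up}
J^\e(u^\e)\le V(0,x_0,i_0)+I(g^\delta)+K(\delta+\e).
\end{equation}
\end{lem}

\para{Proof.}
The function $V^\delta$ is smooth in $x$, and it and its $x$-derivatives are
locally Lipschitz in $t$. Also $\wdt QV^\delta=0$ and
$|V^\delta-V|\le K\delta\jb x$. Apply It\^o's formula to
$V^\delta(t,x(t),\al^\e(t))$. On transient states the drift and $\Delta^2$ are
$O(\jb x^2)$, so these states contribute $O(\e)$. In a recurrent state $j$, the
drift is $g^\delta+D+O(\delta\jb x)$, where
\[
D=\int\eta_\delta(x-y)\big[f_j(t,p(t,y),q(t,y);u)-F_j(t,p(t,y),q(t,y))\big]dy.
\]
The bracket is at least $c|u-\bar u(t,y,j)|^2$, and
$|\bar u(t,y,j)|\le K_1\omega(t,x)+K\delta$. Hence
$D\ge c_1\Delta^2-K\delta^2$, which proves \eqref{low}.

If $u=\bar u(t,x,j)$, then \eqref{h2} and the boundedness of $q$ give, for
almost every $(t,x)$,
\[
D\le K\delta^2+K\delta|u|\Theta(t,x),\qquad
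\Theta(t,x)=\frac{\omega(t,x)}\delta\int\eta_\delta(x-y)|q(t,y)-q(t,x)|\,dy.
\]
On the exceptional null set, continuity shows that $\bar u(t,x,j)$ still equals
$\wdh u_j(t,p(t,x),\wdt q)$ for some $\wdt q\in[\kappa,1/\kappa]$, apart from a
null set of times. So the bound holds there too if we redefine
$\Theta=K\jb x/\delta$ on that set. By Lemma~\ref{energy} and Minkowski's
inequality, $\Theta\in\LL$. Lemma~\ref{tame} now proves \eqref{up}. \qed

\medskip
It remains to estimate $I(g^\delta)$. We use an integral form of the classical
corrector method (compare \cite{YinZhang}), which requires no time derivative.
For a function $\varphi$ on $\M$, let $|\varphi|_i$ be the maximum of
$|\varphi|$ over $\M_k$ if $i\in\M_k$, and over $\M$ if $i\in\M_*$.

\begin{lem}\label{avg}
Let $u$ be tame and $C\ge1$. Let $\varphi(s,x,i)$ be Borel and $C^2$ in $x$,
with $\varphi_{xx}$ of polynomial growth. Suppose that $\Pi\varphi=0$,
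$|\varphi|\le K\jb x^2$, and $|\varphi_x|\le C\ell(s)\jb x^n$ with
$\int_0^T\ell\,ds\le K$. Suppose also that, for $t<s$,
\[
|u(t)|^2|\varphi_{xx}(s,x(t),\cdot)|_{\al^\e(t)}
\le C|u(t)|\Theta(s,x(t))+W(t,s),
\]
where $\Theta\in\LL$ and $W\ge0$. Then
\[
|I(\varphi)|\le KC\e+KE\iint_{0<t<s<T}e^{-c(s-t)/\e}W(t,s)\,dt\,ds.
\]
\end{lem}

\para{Proof.}
Fix $s$, and let
$\Psi(t,x,\cdot)=(e^{\wdt Q(s-t)/\e}-\Pi)\varphi(s,x,\cdot)$ for $t\le s$. Then
$\Psi_t+\wdt Q\Psi/\e=0$, and $\Psi=\varphi$ at $t=s$. By It\^o's formula,
\[
E\varphi(s,x(s),\al^\e(s))=\Psi(0,x_0,i_0)
+E\int_0^s\big[\wdh Q\Psi+(rx+Bu)\Psi_x+\tfrac12u'au\,\Psi_{xx}\big]dt.
\]
Integrate in $s$ and use \eqref{mix}. The terms without $\Psi_{xx}$ contribute
at most $KC\e$. For $i\in\M_k$, row $i$ of $e^{\wdt Q\tau}-\Pi$ is supported in
$\M_k$. Thus, for every $i$,
\[
|\Psi_{xx}(t,x,i)|\le Ke^{-c(s-t)/\e}|\varphi_{xx}(s,x,\cdot)|_i.
\]
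Apply Lemma~\ref{tame} to the time translates of $\Theta$. The contribution of
$\Theta$ is at most
\[
KC\int_0^Te^{-c\tau/\e}E\int_0^{T-\tau}|u(t)||\Theta(t+\tau,x(t))|\,dt\,d\tau
\le KC\e.
\]
The remaining contribution is the term with $W$. \qed

\begin{thm}\label{main}
Assume {\rm(A1)}, and let $u^\e$ be the control \eqref{con}. For all
$0<\e\le1$ and $i_0\in\M$,
\[
0\le J^\e(u^\e)-v^\e\le K\sqrt\e,\qquad|v^\e-V(0,x_0,i_0)|\le K\sqrt\e.
\]
If {\rm(A2)} also holds, then
\[
0\le J^\e(u^\e)-v^\e\le K\e,\qquad|v^\e-V(0,x_0,i_0)|\le K\e.
\]
The constant $K$ is uniform for $x_0$ and $\gamma$ in bounded sets.
\end{thm}

\para{Proof.}
We apply \eqref{low} to the optimal control, which is tame, and \eqref{up} to
$u^\e$. Since $v^\e\le J^\e(u^\e)$, it suffices to estimate $I(g^\delta)$ for
tame controls.

Under (A1), take $\varphi=g^\delta$. We have $|\varphi_x|\le K\jb x^2/\delta$,
and $\delta\jb x\varphi_{xx}\in\LL$ by Lemma~\ref{reg}(i). Lemma~\ref{avg} with
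$C=K/\delta$ and $W=0$ gives $|I(g^\delta)|\le K\e/\delta$. The choice
$\delta=\sqrt\e$ proves the first assertion.

Now assume (A2) and take $\delta=\e$. We smooth $g$ at a scale proportional to
its local Lipschitz constant. Let $\theta_\nu=\theta_0(\cdot-\nu)$,
$\nu\in\mathbb Z$, be a smooth partition of unity with $\theta_0$ supported in
$[-1,1]$. By Lemma~\ref{reg}(ii), $\ell_\nu(s)=K\ell(s)\jb\nu^n$ bounds both
$\theta_\nu g(s,\cdot,j)$ and its derivative, for all $j$. For a number
$M\ge1$ to be chosen, put
\[
\delta_\nu(s)=M\e\,\ell_\nu(s),\qquad
\varphi(s,\cdot,j)=\sum_{\nu:\,\delta_\nu(s)\le1}
\eta_{\delta_\nu(s)}*(\theta_\nu g(s,\cdot,j)).
\]
The constants below do not depend on $M$. The scales do not depend on $j$, so
$\Pi\varphi=0$. Only indices with $|x-\nu|\le2$ contribute at $x$. Each piece
$\theta_\nu g$ is changed by at most $\delta_\nu\ell_\nu$, whether it is
smoothed or omitted. Therefore
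\begin{equation}\label{phi}
|\varphi|\le K\jb x^2,\quad|\varphi_x|\le K\ell(s)\jb x^n,\quad
|\varphi_{xx}|\le\frac K{M\e},\quad
|\varphi-g^\delta|\le KM\e\,\ell(s)^2\jb x^{2n}.
\end{equation}
Because $\ell\in L^2$, the last bound gives
$|I(\varphi)-I(g^\delta)|\le KM\e$.

We need a second bound on $\varphi_{xx}$. For $j\in\M_k$, let
$\psi_\nu=(\theta_\nu g(s,\cdot,j))_x$ and $\omega=\omega_k(s,\cdot)$. As in
Friedrichs' commutator lemma,
\[
\omega(x)(\eta_{\delta_\nu}*\psi_\nu)_x(x)
=\eta_{\delta_\nu}*(\omega\psi_\nu)_x(x)
+\int\eta_{\delta_\nu}'(x-y)[\omega(x)-\omega(y)]\psi_\nu(y)\,dy.
\]
The integral is at most $K\ell_\nu(s)$ in absolute value, and convolution does
not increase the $L^2$ norm of $(\omega\psi_\nu)_x$. Both terms are supported
in $[\nu-2,\nu+2]$. By Lemma~\ref{reg}(ii), there is thus $\Theta\in\LL$ such
that
\begin{equation}\label{wphi}
\omega(s,x,i)\,|\varphi_{xx}(s,x,\cdot)|_i\le\Theta(s,x)
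\qquad\text{for all }x\in\rr,\ i\in\M.
\end{equation}
For $i\in\M_*$ the left side is zero.

By the definition of $\Delta$ and \eqref{omt},
\[
|u(t)|\le K_1\omega(s,x(t),\al^\e(t))+\Delta(t)+K(s-t)^{1/2}\jb{x(t)}.
\]
Multiplying by $|u(t)|$ and using Young's inequality, we get
\[
|u(t)|^2\le K|u(t)|\,\omega(s,x(t),\al^\e(t))
+K\Delta(t)^2+K(s-t)\jb{x(t)}^2.
\]
In view of \eqref{phi} and \eqref{wphi}, Lemma~\ref{avg} applies with $C=K$ and
\[
W(t,s)=\frac K{M\e}\big[\Delta(t)^2+(s-t)\jb{x(t)}^2\big].
\]
It yields
\begin{equation}\label{key}
|I(g^\delta)|\le KM\e+\frac KM\,E\int_0^T\Delta^2dt.
\end{equation}
Fix $M$ so that $K/M\le c_1$. For the optimal control, the last term of
\eqref{key} is absorbed in \eqref{low}. For $u^\e$, it is $O(\e)$ by
\eqref{del}. Hence
\[
V(0,x_0,i_0)-K\e\le v^\e\le J^\e(u^\e)\le V(0,x_0,i_0)+K\e,
\]
which proves the second assertion. \qed

\begin{exm}\label{ex1}{\rm
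Both $O(\e)$ bounds are sharp. Take $T=3$, $d=d_1=1$, $\sigma=1$,
$U_i=[0,\infty)$, and $x_0=\gamma=1$. Let $\M=\{1,2\}$ and $\wdh Q=0$, and let
both jump rates of $\wdt Q$ equal $1$. Put
\[
B(t)=(t-2)^+-(1-t)^+,\qquad r(t,i)=(-1)^i\big(\min\{t-1,2-t\}\big)^+.
\]
Conditions (A1) and (A2) hold. Since $\bar r=0$ and the constraint is a cone,
$\bar v$ is positively homogeneous of degree two in $y=x-1$. Thus $p=qy$ and
$\bar u=(-B(t)y)^+$.

Under $u^\e$, the control vanishes on $[0,2]$, and $y(2)=R-1$, where $R=e^S$
and $S=\int_1^2r(t,\al^\e(t))dt$. On $[2,3]$, a nonnegative $y$ stays constant,
and a negative $y$ is a geometric Brownian motion with drift coefficient
$-B^2$. Hence
\[
E[Ry(3)]=E[R(R-1)]+(1-e^{-1/3})E[R(1-R)^+]\ge ES+cES^-,
\]
where we used $|S|\le1/4$. The jumps of $\al^\e$ form a Poisson process of rate
$1/\e$. So for $t_1<\dots<t_4$,
\[
E(-1)^{\al^\e(t_1)+\al^\e(t_2)}=e^{-2(t_2-t_1)/\e},\qquad
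E(-1)^{\al^\e(t_1)+\dots+\al^\e(t_4)}=e^{-2(t_2-t_1+t_4-t_3)/\e}.
\]
It follows that $|ES|\le K\e$, $ES^2\asymp\e$, and $ES^4\le3(ES^2)^2$.
H\"older's inequality gives $E|S|\ge c\sqrt\e$. Therefore
$E[Ry(3)]\ge c\sqrt\e$ for small $\e$.

Now add a constant $b\ge0$ to the process $u^\e$ on $[0,1]$, and leave that
process unchanged afterward. This adds $bR(w(1)-\frac12)$ to $y(3)$. Since
$w(1)$ is independent of $(R,y(3))$, the cost changes by
$-bE[Ry(3)]+\frac54b^2ER^2$. Minimizing over $b$ gives
\[
J^\e(u^\e)-v^\e\ge c\,\e\qquad\text{for small }\e.
\]
For the value, replace $U_i$ by $\{0\}$. Then $V(0,1,i_0)=0$, while
$v^\e=E(R-1)^2\ge c\,\e$.
}\end{exm}

\subsection{Unconstrained Controls}
Let $U_i=\rr^{d_1}$ for all $i$, and put $\rho=Ba^{-1}B'$. Let $P^\e$ and
$S^\e$ solve
\begin{equation}\label{ode}
\dot Y+(Q^\e+\Gamma(t))Y=0,\qquad Y(T)=\mathbf 1,
\end{equation}
with $\Gamma=\diag(2r-\rho)$ and $\Gamma=\diag(r-\rho)$, respectively. Then
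$P^\e$ and $H^\e=S^\e/P^\e$ are the functions used in \cite{ZhouYin,YYWZ}. The
completion of squares in those papers gives, for every admissible $u$,
\begin{equation}\label{sq}
J^\e(u)-v^\e=E\int_0^TP^\e\,
\big|\sigma'[u+a^{-1}B'(x-\gamma H^\e)]\big|^2dt,
\end{equation}
with the coefficients evaluated at $(t,\al^\e(t))$. Define $\bar P$ and
$\bar S$ by \eqref{ode} with $\bar Q+\mu\Gamma A$ in place of $Q^\e+\Gamma$,
and put $\bar H=\bar S/\bar P$. The same computation for the limit problem
gives $p/q=x-\gamma\bar H$. For all $i\in\M$, set
\begin{equation}\label{con2}
\bar u(t,x,i)=-a^{-1}(t,i)B'(t,i)[x-\gamma H^0(t,i)],\qquad
H^0(t,i)=\frac{\sum_kA_{ik}\bar P(t,k)\bar H(t,k)}{\sum_kA_{ik}\bar P(t,k)}.
\end{equation}
On recurrent states this agrees with \eqref{fb} and with the control of
\cite{YYWZ}.

\begin{thm}\label{free}
Assume {\rm(A1)} with $U_i=\rr^{d_1}$ for all $i$. The control $u^\e$ given by
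\eqref{con2} satisfies $0\le J^\e(u^\e)-v^\e\le K\e^2$.
\end{thm}

\para{Proof.}
Let $(Y^\e,Y^0)$ be $(P^\e,A\bar P)$ or $(S^\e,A\bar S)$. By the Feynman--Kac
formula, all entries lie between $c$ and $K$. Moreover,
\[
Y^\e(t)=\mathbf 1+\int_t^Te^{\wdt Q(s-t)/\e}(\wdh Q+\Gamma)Y^\e ds,\qquad
Y^0(t)=\mathbf 1+\int_t^T\Pi(\wdh Q+\Gamma)Y^0ds.
\]
By \eqref{mix} and Gronwall's inequality, $|Y^\e-Y^0|\le K\e$. Hence
$|H^\e-H^0|\le K\e$. Identity \eqref{sq} becomes
\begin{equation}\label{gap}
J^\e(u^\e)-v^\e=\gamma^2E\int_0^T[P^\e\rho\,(H^\e-H^0)^2](t,\al^\e(t))\,dt,
\end{equation}
and the assertion follows. \qed

\begin{rem}{\rm
The order $\e^2$ is sharp. Take the chain of Example~\ref{ex1}, with
$B=\sigma=\gamma=1$ and $r(t,i)=(-1)^i$. As a function of $T-t$, the ratio
$y=Y(t,2)/Y(t,1)$ solves $\dot y=2by+(1-y^2)/\e$ with $y(0)=1$. Here $b=2$ for
$P^\e$ and $b=1$ for $S^\e$. Hence $y=1+b\e+O(\e^2)$ for $t\le T/2$, and
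$|H^\e(t,2)-H^\e(t,1)|\ge c\,\e$ there for small $\e$. The function $H^0$ is
the same in both states, and each state has probability at least $1/4$ on
$[T/4,T/2]$. So \eqref{gap} is at least $c\,\e^2$.
}\end{rem}

\begin{rem}{\rm
On transient states, \cite[Section 4.2]{YYWZ} takes $\sum_kA_{ik}\bar H(t,k)$
as the limit of $H^\e(t,i)$. The proof above shows that the limit is $H^0$, and
the two can differ. Let states $1$ and $2$ be absorbing, let state $3$ jump to
each at rate $1/\e$, and take $\wdh Q=0$, $B=\sigma=\gamma=1$, and $r=(0,1,0)$.
With $\tau=T-t$,
\[
\sum_kA_{3k}\bar H(t,k)=\frac{1+e^{-\tau}}2,\qquad
H^0(t,3)=\frac{1+e^{-\tau}}{2\cosh\tau}.
\]
For $i_0=3$, \eqref{sq} shows that the control of \cite{YYWZ} has excess cost
of exact order $\e$. It is still nearly optimal, but the weights $\bar P$ in
\eqref{con2} are needed for the order $\e^2$.
}\end{rem}

\subsection{Prescribed Terminal Mean}\label{sec:mean}
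Let $\varrho=1/2$ under (A1), $\varrho=1$ under (A1) and (A2), and $\varrho=2$
in the setting of Theorem~\ref{free}. Write $u^{\e,\gamma}$ for the
corresponding control with target $\gamma$. Among controls with the same
terminal mean, differences of $J^\e$ are differences of variances. Thus the
variance under $u^{\e,\gamma}$ is within $K\e^\varrho$ of the minimum for its
own mean. A prescribed mean can also be met exactly.

\begin{cor}\label{mean}
Start the limit problem at $x_0$ with $P(\bar\al(0)=k)=A_{i_0k}$. Suppose that
it has attainable terminal states $\xi_\pm$ with $E\xi_-<z<E\xi_+$. For small
$\e$, some convex combination of two control processes $u^{\e,\gamma_1}$ and
$u^{\e,\gamma_2}$ satisfies $Ex(T)=z$, and its terminal variance is within
$K\e^\varrho$ of the minimum under this constraint. Here $K$ may depend on $z$.
\end{cor}

\para{Proof.}
Let $z^\e(\gamma)$ be the terminal mean under $u^{\e,\gamma}$. For fixed
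$\gamma>0$ and small $\e$, Theorem~\ref{main} gives
$J^\e(u^{\e,\gamma})\le E(\xi_+-\gamma)^2+1$. Expanding the squares yields
\[
z^\e(\gamma)\ge E\xi_+-\frac{E\xi_+^2+1}{2\gamma}.
\]
A symmetric bound holds for $\gamma<0$. So for a fixed large $\gamma_0$ and
small $\e$, we have $z^\e(-\gamma_0)<z<z^\e(\gamma_0)$. A grid of mesh at most
$\e$ in $[-\gamma_0,\gamma_0]$ then has neighboring points $\gamma_1,\gamma_2$
with $z^\e(\gamma_1)\le z\le z^\e(\gamma_2)$.

For a fixed control, let $\psi(\gamma)\ge0$ be its excess cost for the target
$\gamma$. Since $v^\e$ is convex in $\gamma$, the function
$\psi(\gamma)-\gamma^2$ is concave. Thus
$0\le\psi(\gamma+h)\le\psi(\gamma)+bh+h^2$ for some $b$ and all $h$. This
forces $b^2\le4\psi(\gamma)$, so $\sqrt\psi$ is $1$-Lipschitz. Both
$u^{\e,\gamma_1}$ and $u^{\e,\gamma_2}$ therefore have excess cost at most
$K\e^\varrho$ for the target $\gamma_1$. By convexity, so does their convex
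combination with mean $z$. For controls with mean $z$, this cost equals
$\mathrm{Var}\,x(T)+(z-\gamma_1)^2$, and the conclusion follows. \qed

\section{Further Remarks}\label{sec:rem}
Aggregation remains valid under arbitrary closed convex constraints. For
coefficients that are Lipschitz in time, its worst-case loss has order $\e$,
compared with $\e^2$ without constraints. Example~\ref{ex1} shows the reason
for the difference: a one-sided constraint turns centered fluctuations of size
$\sqrt\e$ into a bias of the same size, which the limit feedback does not
anticipate.

The feedback requires only the $l$ equations \eqref{hjb}, although in general
they have to be solved numerically. Meeting the mean exactly, as in
Corollary~\ref{mean}, also requires evaluating terminal means in the original
system. We do not know whether the exponent $1/2$ for merely measurable
coefficients is sharp. The proofs use the convexity of the control sets and the
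fact that the state is scalar. Nonconvex sets, vector states, and hidden
regimes would require other arguments.

\end{document}
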